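# A LOWER BOUND FOR ACCURATE MATRIX-FREE BALANCING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for scaling a nonnegative matrix to doubly stochastic form can be slow when the ratio $\kappa$ of the largest to the smallest scaling factor is large. The standard bound for Newton's method with a box constraint is essentially linear in $\log\kappa$. We show that, at high accuracy, no matrix-free method can lower this exponent. For each $\eta\in(0,1)$ and all large $L$, there is a family of positive matrices, with $\log\kappa\le L$ and dimension quasi-polynomial in $L$, on which more than $L^{1-\eta}$ rounds are needed to reduce the total absolute error in the row and column sums to $1/10$. The method may be randomised and may use exact arithmetic. In each round it may request polynomially many (in $L$) matrix-vector products, as well as preconditioners guaranteed to approximate the Newton matrix within a factor of two. The same family shows that the power method is nearly optimal, in the same sense, for estimating the Perron root to relative error $1/4$.

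**Key words.** Matrix balancing, doubly stochastic matrix, inexact Newton method, matrix-vector complexity, lower bound.

**AMS subject classifications.** 15B51, 65F35, 65Y20, 68Q17.

## 1. Introduction.

To balance a nonnegative matrix $A\in\mathbb R^{n\times n}$ is to find positive vectors $r$ and $c$ such that $\operatorname{diag}(r)A\operatorname{diag}(c)$ is doubly stochastic. The problem arises in preconditioning, ranking and optimal transport, often for matrices that are available only through products with vectors. The Sinkhorn-Knopp algorithm (SK) [18] needs nothing more than such products. Nor does the method of Knight and Ruiz [15], which combines an outer Newton iteration, an inner conjugate gradient iteration and a box constraint on each step.

Let $\kappa$ be the larger of $\max r_i/\min r_i$ and $\max c_j/\min c_j$. Knight and Ruiz report large gains over SK, but find that their slow examples typically have large $\kappa$. They also suggest that better preconditioning could give further savings. A box constraint limits the change in $\log r$ and $\log c$ at each step, so a cost proportional to $\log\kappa$ is to be expected from any method that has one. One might hope to avoid it by extrapolation, by randomisation or by learning the structure of $A$.

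The aim of this paper is to show that this cannot be done in the worst case, when high accuracy is required. In particular, for no $\alpha<1$ is there an algorithm, deterministic or randomised, that balances every positive matrix to tolerance $\varepsilon$ with
$$(1+\log\kappa)^{\alpha}\,\operatorname{polylog}(n/\varepsilon)$$
matrix-vector products. This remains true if a good preconditioner is supplied for nothing at every step.

In §2 we define the class of methods, show that a box-constrained Newton method in the class has cost nearly linear in $\log\kappa$, and state the lower bound. In §3 we construct graphs that conceal one bit, and in §4 we show that balancing an associated matrix reveals it. In §5 we prove that many rounds are needed to learn the bit. The main theorem and its consequences are proved in §6.

Several upper bounds are known. The asymptotic rate of SK is determined by the subdominant singular value of the limit [14], and He [10] has given a global bound in terms of this value and the range of the scaling. Cohen, Mądry, Tsipras and Vladu [7] analyse a box-constrained Newton method whose cost is nearly linear in $\log\kappa$ and polylogarithmic in $1/\varepsilon$; see also [1]. Flow algorithms run in almost linear time [6], but they read the whole matrix and fall outside our setting.

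The closest lower bound is also due to He [10]. On a family with $\log\kappa=\Theta(n)$, he shows that $\Omega(n)$ steps are needed to reach error $n^{-2}$, both by SK and by any iteration that changes each entry by a bounded factor per step. His examples are much smaller than ours, but we place no restriction on the steps. Lower bounds for unrestricted matrix-vector algorithms are known for general linear systems [4, 8]. They use rotationally invariant random matrices, which are not nonnegative. The distinction matters, because preconditioners for polynomially conditioned Laplacians can be learned from $n^{o(1)}$ products [13].

We draw instead on work on directed reachability. Guruswami and Onak [9] show that semi-streaming algorithms for that problem need $\Omega(\log n/\log\log n)$ passes; [12] gives a recent account. A bound of this size would be absorbed by the factor $\operatorname{polylog}(n/\varepsilon)$, so we need one, in our model, that exceeds every power of $\log n$. The idea of hiding a permutation in a layered graph comes from [5, 2], and that of forcing a path along a line by convexity from constructions such as Hesse's [11]. Our recursion is modelled on Bennett's reversible computation [3]. The analysis combines pointer chasing [16] with the use of Gaussian noise to limit the information in a linear measurement, as in [17].

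## 2. Inner-outer methods.

We write $\mathcal D(x)=\operatorname{diag}(x)$ and let $e$ be the vector of ones. Logarithms are natural unless a base is shown. For positive $r$ and $c$, put $Z=\mathcal D(r)A\mathcal D(c)$ and
$$\operatorname{err}(r,c)=\|Ze-e\|_1+\|Z^Te-e\|_1 .$$
An exact scaling has $r_i=1/(Ac)_i$ and $c_j=1/(A^Tr)_j$, so for a positive matrix
$$\kappa\le \max a_{ij}/\min a_{ij}. \tag{2.1}$$
The matrix of the Newton system in [15] is
$$J(r,c)=\begin{bmatrix}\mathcal D(Ze)&Z\\ Z^T&\mathcal D(Z^Te)\end{bmatrix}=\sum_{i,j}r_ia_{ij}c_j\,(e_i+e_{n+j})(e_i+e_{n+j})^T, \tag{2.2}$$
where the $e_i$ are coordinate vectors.

A *method* works in rounds. In each round it submits a list of queries, chosen as a measurable function of its own random choices and the answers from earlier rounds. There are two kinds of query.

* A vector $x\in\mathbb R^n$ is answered exactly by $Ax$ or by $A^Tx$, as the method prefers.
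* A pair of positive vectors $r,c$ is answered by all the entries of a symmetric matrix $M$ with $J(r,c)\preceq M\preceq 2J(r,c)$. The method must work whichever such $M$ is supplied.

All other computation is free. The *width* of a method is the largest number of queries in a round. A step of SK, or of the conjugate gradient iteration in [15], takes a bounded number of rounds of bounded width. Block and randomised methods are also included.

We first give an upper bound. The argument is that of [7, 1], adapted to this model.

THEOREM 2.1. *Suppose that $A\ge0$ has a doubly stochastic scaling with $\log\kappa\le L$, where $L\ge1$ is known. For $0<\varepsilon\le1$, a deterministic method of width three achieves $\operatorname{err}\le\varepsilon$ in $1+\lceil48L\log(72n^2L/\varepsilon^2)\rceil$ rounds.*

*Proof.* Use one product to normalise $A$ so that $e^TAe=n$. For $x=(u,v)=(\log r,\log c)$, let
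$$F(x)=\sum_{i,j}a_{ij}\exp(u_i+v_j)-e^Tx .$$
This function is convex, its Hessian is $J$, and its gradient $g$ costs two products. The given scaling is a minimiser $x^*=(u^*,v^*)$. By the normalisation, $\min u^*_i+\min v^*_j\le0\le\max u^*_i+\max v^*_j$. After shifting $u^*$ and $v^*$ by opposite constants, we may therefore assume that $\|x^*\|_\infty\le L$.

Start from $x=0$. In each round, add to $x$ a minimiser $d$ of $g^Td+d^TMd$ subject to $\|d\|_\infty\le1/4$ and $\|x+d\|_\infty\le L$. For $|t|\le1/2$ we have $t^2/3\le\exp(t)-1-t\le t^2$. Hence, whenever $\|d\|_\infty\le1/4$,
$$g^Td+\tfrac16d^TMd\le F(x+d)-F(x)\le g^Td+d^TMd .$$
Let $\Delta=F(x)-F(x^*)$ and $d_0=(x^*-x)/(8L)$. Convexity and the left inequality give $g^Td_0+\frac16d_0^TMd_0\le-\Delta/(8L)$. The feasible step $d_0/6$ thus has model value at most $-\Delta/(48L)$. So each round multiplies $\Delta$ by at most $1-1/(48L)$, and initially $\Delta=e^Tx^*\le2nL$.

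Let $Z^*$ be the balanced matrix. Since $\exp(t)-1-t\ge(\exp(t/2)-1)^2$,
$$\Delta=\sum_{z^*_{ij}>0}\Big(z_{ij}-z^*_{ij}-z^*_{ij}\log\frac{z_{ij}}{z^*_{ij}}\Big)\ge\sum_{i,j}\Big(\sqrt{z_{ij}}-\sqrt{z^*_{ij}}\Big)^2 .$$
When $\Delta\le1$, the Cauchy-Schwarz inequality gives $\operatorname{err}\le2\sum|z_{ij}-z_{ij}^*|\le6\sqrt{n\Delta}$. It is therefore enough to reach $\Delta\le\varepsilon^2/(36n)$. □

Our main result is that the exponent of $L$ cannot be improved.

THEOREM 2.2. *Fix $0<\eta<1$ and $Q\ge1$. For every sufficiently large $L$ there is an $n$, with $\log n\le(\log L)^{3+1/\eta}$, for which the following holds. Suppose that a randomised method of width at most $L^Q$ achieves $\operatorname{err}\le1/10$, with probability at least $2/3$, on every positive $n\times n$ matrix satisfying*
$$\max a_{ij}/\min a_{ij}\le\exp(L).$$
*Then it takes more than $L^{1-\eta}$ rounds in the worst case.*

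By (2.1), Theorem 2.1 handles these same matrices in $L\operatorname{polylog}(L)$ rounds. The proof of Theorem 2.2 is postponed to §6.

## 3. Switches.

A product returns one number for each row. It should therefore say little about a part of $A$ that contains many more random bits than it has rows and columns. We will lay many independent copies of a graph over a common set of vertices, so that only one copy can be traversed, and use a second graph to decide which. The delays caused by the two graphs will then add.

Fix a power of two $N\ge2$ and put $w=7\log_2N$.

A *program* is a list of $K$ tables. Table $\ell$ has an address set $I_\ell\subseteq\{1,\dots,\ell-1\}$ and holds a function $T_\ell:\{0,1\}^{I_\ell}\to\{0,1\}$. Its entries are called *cells*. Once the cells are filled, the program computes
$$\omega_\ell=T_\ell(\omega|_{I_\ell}),\qquad \ell=1,\dots,K, \tag{3.1}$$
and its *value* is $\beta=\omega_K$.

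Each table also has an integer *time* $\tau_\ell$, with $1\le\tau_\ell\le\tau_K$, and a *key set* $U_\ell\subseteq I_\ell$. We call $p=\tau_K$ the *delay*. A *block* is a maximal set of cells of one table $\ell$ whose addresses agree outside $U_\ell$. Thus the blocks partition the cells.

A *switch* of length $k$ and multiplicity $\mu$ consists of a program and a set of $n$ vertices arranged in levels $0,\dots,k$. Two vertices in level $0$ are called inputs $0$ and $1$, and two in level $k$ are called outputs $0$ and $1$. Certain ordered pairs of vertices, each leading from one level to the next, are called *positions*. A position is either *fixed*, in which case it is always an arc, or it is *controlled* by exactly one cell, in which case it is an arc just when that cell has a specified value. The number of *ends* of a set of positions is the number of distinct tails plus the number of distinct heads. We require three properties.

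**(S1)** However the cells are filled, there is a path from input $y$ to output $y'$ if and only if $y'=y\oplus\beta$.

**(S2)** If $\tau_\ell=1$ then $U_\ell$ is empty. Otherwise $U_\ell$ consists of $w$ indices of time $\tau_\ell-1$, and every index in $I_\ell\setminus U_\ell$ either precedes all of $U_\ell$ or has time at least $\tau_\ell$.

**(S3)** The positions controlled by any one cell have at most $4\mu$ ends. Those controlled by any one block have at most $16\mu N^6$ ends.

The *basic switch* has one cell, four vertices and $k=K=p=\mu=1$. The pair (input $y$, output $y'$) is an arc when the cell equals $y\oplus y'$.

Given switches $S$ and $H$ with $k_H\le N$, we now define a switch $S\triangleright H$.

*The program.* Concatenate $w$ copies of the program of $S$ and one copy of the program of $H$, renumbering the indices. Let $\sigma_i$ be the last index in the $i$th copy of $S$. Add $\sigma_1,\dots,\sigma_{i-1}$ to every address set in that copy. Add $\sigma_1,\dots,\sigma_w$ to every address set in the copy of $H$, and increase all times in that copy by $p_S$. The tables that had time $1$ in $H$ receive the key set $\{\sigma_1,\dots,\sigma_w\}$. All other key sets are unchanged.

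By fixing the added address bits, we can view a filling of the new tables as a collection of separate fillings. There is a filling $S_\pi$ of $S$ for each binary string $\pi$ of length less than $w$, and a filling $H_\lambda$ of $H$ for each $\lambda\in\{0,1\}^w$. The program computes the string $s$ defined by $s_i=\beta(S_{s_1\cdots s_{i-1}})$, and its value is $\beta(H_s)$.

*The trees.* Take disjoint copies of the graphs $S_\pi$, and identify output $y$ of $S_\pi$ with input $0$ of $S_{\pi y}$ whenever $|\pi|<w-1$. The *root* is input $0$ of $S_\emptyset$. When $|\pi|=w-1$, output $y$ of $S_\pi$ is called *leaf* $\pi y$. By (S1), the root reaches leaf $s$ and no other leaf.

We use four copies of this tree, all controlled by the same cells. Two are left trees, numbered $0$ and $1$, and their roots are the new inputs. In the other two every position is reversed. These are right trees $0$ and $1$, and their roots are the new outputs.

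*The middle.* Since $2^w=N^7$, we can identify the strings $\lambda$ with the pairs $(x,v)$, where $x\in\{0,\dots,N^3-1\}^2$ and $v\in\{0,\dots,N-1\}$. Put
$$x_\lambda(i)=x+i\,(v,v^2),\qquad 0\le i\le k_H .$$
These points lie in $X=\{0,\dots,2N^3-1\}^2$.

The middle vertices are the pairs consisting of a point of $X$ and a vertex of $H$. Embed $H_\lambda$ by sending a vertex $\nu$ in level $i$ to $(x_\lambda(i),\nu)$. The level and two consecutive points determine $\lambda$, so different copies share no positions.

Finally, for all $y$ and $\lambda$, add a fixed position from leaf $\lambda$ of left tree $y$ to $(x_\lambda(0),\text{input }y)$. Add another from $(x_\lambda(k_H),\text{output }y)$ to leaf $\lambda$ of right tree $y$.

LEMMA 3.1. *$S\triangleright H$ is a switch with*
$$k=2wk_S+k_H+2,\quad K=wK_S+K_H,\quad p=p_S+p_H,\quad \mu=\max(4\mu_S,\mu_H),$$
*and $n\le8N^7\max(n_S,n_H)$.*

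*Proof.* The formulae for $k$, $K$ and $p$ are immediate, and $n\le4N^7n_S+4N^6n_H$.

A path from input $y$ to output $y'$ must leave left tree $y$ at leaf $s$ and enter right tree $y'$ at leaf $s$. It therefore crosses the middle from $(x_s(0),\text{input }y)$ to $(x_s(k_H),\text{output }y')$. Let $s$ correspond to $(x,v)$, and let the steps of the path in $X$ be $(v_i,v_i^2)$. Then $\sum v_i=k_Hv$ and $\sum v_i^2=k_Hv^2$, so $\sum(v_i-v)^2=0$. The path thus follows the points $x_s(i)$ and uses only arcs of $H_s$ in the middle. Conversely, any path from input $y$ to output $y'$ in $H_s$ extends through the two trees. This proves (S1).

Consider a table that already had a nonempty key set. The indices added to its address set precede its entire copy of $S$ or $H$, and all times in that copy are shifted equally. So (S2) is preserved. A table with a new key set has time $p_S+1$. Its key indices have time $p_S$, and its other address indices belong to $H$ and have time at least $p_S+1$. This proves (S2).

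Every cell, and every block whose key set is unchanged, belongs to a single $S_\pi$ or $H_\lambda$. Its positions are copied four times in the first case and once in the second, so (S3) holds for it. A block with a new key set consists of one cell of $H$, taken in all the $H_\lambda$. Its positions have at most $4\mu_H|X|=16\mu_HN^6$ ends. □

Let $G_{a,b}$ be the basic switch if $a=0$ or $b=0$, and otherwise let
$$G_{a,b}=G_{a-1,b}\triangleright G_{a,b-1}.$$

LEMMA 3.2. *If $(2w+2)^a\binom{a+b}{a}\le N$ then $G_{a,b}$ is well defined, and*
$$p=\binom{a+b}{a},\qquad p\le K\le k\le(2w+2)^ap,\qquad \mu\le4^a,\qquad n\le4(8N^7)^{a+b}.$$

*Proof.* Use induction on $a+b$, Lemma 3.1 and Pascal's identity. For the length,
$$k\le(2w+2)k_S+k_H\le(2w+2)^a(p_S+p_H).$$
The hypothesis passes to smaller $a$ and $b$, so $k_H\le N$ at every stage. □

When $b$ is much larger than $a$, the delay is almost as large as the length on a logarithmic scale. This will give the exponent in Theorem 2.2.

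## 4. Properties of the matrix.

Take a switch with $n$ vertices and length $k$, and fill its cells with independent uniform bits. Add a *return arc* $(i_*,j_*)$ from output $0$ to input $0$. By (S1), the resulting graph has a cycle if and only if $\beta=0$.

Let $g_{ij}$ be $1$ if $(i,j)$ is an arc and $0$ otherwise. Put $\theta=(50n^2)^{-(2k+2)}$ and define
$$a_{ii}=1,\qquad a_{ij}=g_{ij}+\theta+\frac{\theta}{n}\,\xi_{ij}\quad(i\ne j). \tag{4.1}$$
Here the $\xi_{ij}$ are independent standard normal variables on the controlled positions, independent of the cells, and are zero elsewhere. Without this noise, one exact product could reveal the entire graph.

We call $A$ *regular* if $|\xi_{ij}|\le n/20$ for all $i,j$. This fails with probability at most $2n^2\exp(-n^2/800)$. In a regular matrix, the entries on arcs lie in $[1,2]$ and the other off-diagonal entries lie in $[\theta/2,2\theta]$.

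LEMMA 4.1. *Suppose that $A$ is regular and $\operatorname{err}(r,c)\le1/10$. Then $\beta=0$ if and only if $r_{i_*}c_{j_*}>1/5$.*

*Proof.* All entries of $Z$ are at most $1.1$. Regard the off-diagonal entries as a flow. The net outflow from $i$ is the difference between the $i$th row and column sums, and these differences have absolute sum at most $1/10$. By flow decomposition, the flow is a nonnegative combination of simple paths, of total weight at most $1/20$, and at most $n^2$ simple cycles.

Since $a_{ii}=1$, every cycle $\Gamma$ satisfies
$$\prod_{(i,j)\in\Gamma}z_{ij}=\prod_{(i,j)\in\Gamma}a_{ij}z_{ii}. \tag{4.2}$$
Suppose that a simple cycle has $h\ge1$ steps that are not arcs. It uses the return arc at most once, so its length is at most $(h+1)(k+1)\le h(2k+2)$. Its weight is at most the geometric mean of its entries $z_{ij}$. By (4.2), this is at most $2.2\,\theta^{1/(2k+2)}<1/(20n^2)$.

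These cycles and the paths together have weight at most $1/10$. Every remaining cycle consists of arcs, and so contains the return arc.

If $\beta=1$ there are no remaining cycles, and $r_{i_*}c_{j_*}\le z_{i_*j_*}\le1/10$.

If $\beta=0$, apply (4.2) to any cycle of arcs in the graph. Some step of it has $z_{ij}\ge z_{ii}$. The flow leaving that vertex $i$ is then at least half its row sum, and hence at least $0.45$. The remaining cycles must have total weight at least $0.35$, so $r_{i_*}c_{j_*}\ge0.35/(1+\theta)>1/5$. □

To supply preconditioners without giving away too much, we use a form of the sparsification theorem of Spielman and Srivastava [19].

LEMMA 4.2. *Let $m\ge2$ and let $V=\sum_i v_iv_i^T$ be a sum of at most $m^2$ terms, with $0\ne v_i\in\mathbb R^m$. There are integers $0\le t_i\le m^2$, of which $O(m\log m)$ are nonzero, such that*
$$0.9\,V\preceq\sum_i t_iv_iv_i^T\preceq1.1\,V .$$

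*Proof.* By restricting to the range of $V$ and changing variables, we may assume that $V=I$. Then $\sum\|v_i\|_2^2\le m$. Put $\alpha=1/(300\log(4m))$ and
$$s_i=\max\{1,\min\{m^2,\lfloor\alpha/\|v_i\|_2^2\rfloor\}\}.$$
Independently, let $t_i=s_i$ with probability $1/s_i$, and let $t_i=0$ otherwise.

The matrices $X_i=(t_i-1)v_iv_i^T$ have mean zero and norm at most $\alpha$, and $\sum\mathbb EX_i^2\preceq\alpha I$. Under these conditions, the matrix Bernstein inequality [20] gives
$$\mathbb P\Big(\Big\|\sum X_i\Big\|_2\ge t\Big)\le2m\exp\Big(\frac{-t^2}{2\alpha+2\alpha t/3}\Big),$$
which is less than $1/2$ for $t=0.1$. Also $1/s_i\le m^{-2}+2\|v_i\|_2^2/\alpha$, so the expected number of nonzero $t_i$ is at most $1+2m/\alpha$. With probability at least $1/2$ the number is at most twice this. Some outcome therefore meets both requirements. □

## 5. Information gained in a round.

Fix a deterministic method that makes at most $q$ queries in all, and run it on (4.1). Its behaviour on answers that no admissible matrix could give may be defined arbitrarily, within the same limits on rounds and queries. Put $m=16\mu N^6$. By (S3), the positions of any block lie in at most $m$ rows and columns altogether.

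For a block $\mathcal B$, let $W_{\mathcal B}$ consist of its cells and the noise on its positions. These variables are independent, and we write $W$ for the whole collection. We answer each query by collecting a *message* from every block.

For a product, the message is $A_{\mathcal B}x$ or $A_{\mathcal B}^Tx$, where $A_{\mathcal B}$ agrees with $A$ on the positions of $\mathcal B$ and is zero elsewhere. Entries of $A$ outside the controlled positions are not random, so the messages determine the answer.

For a preconditioner, let $\bar J$ be (2.2) with the noise removed. Apply Lemma 4.2 to the terms of $\bar J$ belonging to $\mathcal B$, taking the first valid choice of integers in some fixed order. The message lists the retained positions, their multipliers and their values $g_{ij}$. It depends only on the query and the cells of $\mathcal B$, and it has $\exp(O(m\log^2m))$ possible values.

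Adding these approximations and the nonrandom terms gives a matrix $\tilde J$ with $0.9\bar J\preceq\tilde J\preceq1.1\bar J$. We answer with $M=\frac32\tilde J$. For regular $A$ we have $0.95\bar J\preceq J\preceq1.05\bar J$, so this answer is valid.

Let $\Pi_t$ be the record of all messages in the first $t$ rounds. It has two properties.

**(P1)** Given $\Pi_t$, the variables $W_{\mathcal B}$ are independent.

**(P2)** For $t\ge1$, the conditional law of $W_{\mathcal B}$ given $\Pi_t$ depends only on $\Pi_{t-1}$ and the messages of $\mathcal B$ in round $t$.

Both follow by induction. Given $\Pi_{t-1}$, the queries of round $t$ are fixed, so the pairs formed by each $W_{\mathcal B}$ and its new messages are independent. Conditioning on all the new messages conditions each pair separately.

For a cell $\gamma$ with content $T(\gamma)$, define its *bias* by
$$\phi_t(\gamma)=\mathbb E\big[(-1)^{T(\gamma)}\mid\Pi_t\big].$$
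Then $\phi_0=0$. By (P2), if $\gamma\in\mathcal B$ then $\phi_t(\gamma)$ is a function of $\Pi_{t-1}$ and $W_{\mathcal B}$.

LEMMA 5.1. *Let $\mathcal B$ be a block with $2^w$ cells, and let $W_{-\mathcal B}$ be the variables of all other blocks. For every $t$, almost surely,*
$$\mathbb E\Big[2^{-w}\sum_{\gamma\in\mathcal B}|\phi_t(\gamma)|\ \Big|\ W_{-\mathcal B}\Big]\le\delta,\qquad\text{where}\quad \delta^2=\frac{Cq\mu}{N}\Big(\log\frac{mn}{\theta}+\log^2m\Big)$$
*and $C$ is an absolute constant.*

*Proof.* By (P1), the biases in $\mathcal B$ are unchanged if we also condition on $W_{-\mathcal B}$. Fix its value. Then $\Pi_t$ and the sequence $Y$ of messages from $\mathcal B$ determine each other. Let $T$ be the vector of cells in $\mathcal B$. We bound the mutual information $I(T;Y)$ by the chain rule.

A message for a preconditioner contributes $O(m\log^2m)$.

A message for a product consists of at most $m$ numbers besides known zeros. Apart from a known constant, each has the form $u^T(g+\theta\xi/n)$. Here $g$ and $\xi$ are restricted to the positions of $\mathcal B$, and $u$ is determined by earlier messages. Replace $u$ by its normalised component orthogonal to the previous such vectors, omitting the number if this component vanishes. This does not change the information received.

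Given $T$, everything received earlier depends on $\xi$ only through the previous directions. Hence, given $T$ and the past, $u^T\xi$ is standard normal. Also $|u^Tg|\le\|g\|_2\le m$. The normal distribution maximises entropy for a given variance, so this number contributes at most $\frac12\log(1+m^2n^2/\theta^2)$. Thus
$$I(T;Y)=O\big(qm(\log(mn/\theta)+\log^2m)\big).$$

By Pinsker's inequality and the independence of the cells,
$$\tfrac12\sum_{\gamma\in\mathcal B}\mathbb E\,\phi_t(\gamma)^2\le\sum_{\gamma\in\mathcal B}I(T(\gamma);Y)\le I(T;Y).$$
The result follows from the Cauchy-Schwarz inequality, since $m/2^w=16\mu/N$. □

So the method knows little about a typical cell of such a block. We next show that the cells used by the program remain typical until their time comes.

THEOREM 5.2. *Any guess at $\beta$ that is a function of $\Pi_{p-1}$ is correct with probability at most $1/2+K\delta$.*

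*Proof.* For $0\le j\le p$, define a joint law $\mathbb P_j$ for $W$ and $\omega\in\{0,1\}^K$ as follows. Draw $W$ as before. Then generate $\omega_1,\dots,\omega_K$ in order, using (3.1) if $\tau_\ell\le j$ and a fresh fair coin otherwise. The records $\Pi_t$ and the biases are the same functions of $W$ under all these laws.

Under $\mathbb P_0$, the string $\omega$ is uniform and independent of $W$. Under $\mathbb P_p$, we have $\omega_K=\beta$.

Let $\gamma_\ell$ be the cell of table $\ell$ with address $\omega|_{I_\ell}$, and put
$$\Lambda_j=\prod_{\tau_\ell=j}\big(1+(-1)^{\omega_\ell+T(\gamma_\ell)}\big).$$
The density of $\mathbb P_j$ with respect to $\mathbb P_0$ is $\Lambda_1\cdots\Lambda_j$. The cells $\gamma_\ell$ lie in different blocks, so (P1) gives
$$h_j:=\mathbb E_0[\Lambda_j\mid\omega,\Pi_{j-1}]=\prod_{\tau_\ell=j}\big(1+(-1)^{\omega_\ell}\phi_{j-1}(\gamma_\ell)\big).$$
Let $f_j=\max(1-h_j,0)$ and $d_j=\mathbb E_{j-1}f_j$. Then $d_1=0$, $0\le f_j\le1$ and
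$$f_j\le\sum_{\tau_\ell=j}|\phi_{j-1}(\gamma_\ell)|. \tag{5.1}$$

Suppose that $\psi\in[0,1]$ is a function of $\omega$, $\Pi_{j-1}$ and the variables of the blocks with time greater than $j$. Under $\mathbb P_0$, given $\omega$ and $\Pi_{j-1}$, property (P1) shows that $\Lambda_j$ is independent of $\Lambda_1\cdots\Lambda_{j-1}\psi$. Therefore $\mathbb E_j\psi=\mathbb E_{j-1}[h_j\psi]$. Taking $\psi=1$ shows that $\mathbb E_{j-1}h_j=1$, and so in general
$$\mathbb E_j\psi-\mathbb E_{j-1}\psi\le\mathbb E_{j-1}\max(h_j-1,0)=d_j. \tag{5.2}$$

By (P2), $f_{j+1}$ is a function of $\omega$, $\Pi_{j-1}$ and the variables of the blocks with time $j+1$. We may thus use it in (5.2). With (5.1), this gives
$$d_{j+1}\le d_j+\sum_{\tau_\ell=j+1}\mathbb E_{j-1}|\phi_j(\gamma_\ell)|,\qquad 1\le j<p. \tag{5.3}$$

Consider one term of the sum. By (S2), the indices in $U_\ell$ have time $j$, so under $\mathbb P_{j-1}$ the bits $\omega|_{U_\ell}$ are coins. Every other address bit is either generated before all of these or is itself a coin. The block containing $\gamma_\ell$ is therefore determined by the tables of time at most $j-1$ and the coins outside $U_\ell$. Given $W$ and those coins, $\gamma_\ell$ is uniform within that block.

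For each block $\mathcal B$ of table $\ell$, the event $\gamma_\ell\in\mathcal B$ thus depends only on $W_{-\mathcal B}$ and on coins independent of $W$. Lemma 5.1 gives
$$\mathbb E_{j-1}|\phi_j(\gamma_\ell)|=\sum_{\mathcal B}\mathbb E_{j-1}\Big[\mathbf 1_{\{\gamma_\ell\in\mathcal B\}}\,2^{-w}\sum_{\gamma\in\mathcal B}|\phi_j(\gamma)|\Big]\le\delta .$$
Summing (5.3), we obtain $d_p\le K\delta$.Finally, let $\psi$ indicate that the guess equals $\omega_K$. Under $\mathbb P_{p-1}$ this bit is a coin independent of $W$, so $\mathbb E_{p-1}\psi=1/2$. Now apply (5.2) with $j=p$. □

## 6. Results.

We now choose the parameters.

*Proof of Theorem 2.2.* Implied constants may depend on $\eta$ and $Q$. Let $N$ be the least power of two with $N\ge L^{Q+6}$, so that $w=O(\log L)$. Put $R=\lceil(22w)^{1/\eta}\rceil$, let $a$ be the least integer with $R^a>L^{1-\eta}$, and put $b=aR$.

The usual bounds on binomial coefficients give
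$$L^{1-\eta}<R^a\le p=\binom{a(R+1)}{a}\le(5.5R)^a .$$
Since $R^a\le RL^{1-\eta}$, we also have
$$(2w+2)^ap\le(22wR)^a\le R^{(1+\eta)a}\le R^2L^{1-\eta^2}. \tag{6.1}$$
For large $L$ this is at most $L$. Lemma 3.2 therefore applies, and $k$, $K$ and $\mu$ for $G_{a,b}$ are all bounded by the right side of (6.1). Moreover $n>p$, and
$$\log n=O\big((\log L)^{2+1/\eta}\big),\qquad \log(1/\theta)=(2k+2)\log(50n^2)=o(L).$$

The matrix (4.1) is thus regular with probability $1-o(1)$. When it is regular it is positive, its entries differ by a factor of at most $4/\theta\le\exp(L)$, and all the answers in §5 are valid.

Suppose that a method with the stated guarantee takes at most $L^{1-\eta}$ rounds, and hence at most $p-1$. By Lemma 4.1, its output determines $\beta$ with probability at least $2/3-o(1)$. The same is true for some fixed value of its random choices.

The resulting deterministic method makes $q\le L^{Q+1}$ queries. Lemma 5.1 then has $\delta^2=O(L^{Q+3}/N)=O(L^{-3})$, so $K\delta=O(L^{-1/2})$. For large $L$ this contradicts Theorem 5.2. □

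The claim in §1 follows by choosing $\eta<1-\alpha$, because any fixed power of $\log n$ is $L^{o(1)}$ on these matrices.

The bound also applies to outer iterations when inner iterations are not counted. Given $0<\zeta<1$, an *inexact solve* takes a consistent system $J(r,c)d=f$ and returns some $\tilde d$ with $\|\tilde d-d\|_J\le\zeta\|d\|_J$, where $\|d\|_J^2=d^TJd$.

COROLLARY 6.1. *Allow inexact solves as a third kind of query, and require the method to work for all valid answers. Then Theorem 2.2 holds with the bound $L^{1-\eta}/\lceil\log_2(1/\zeta)\rceil$.*

*Proof.* Request a preconditioner $M$ and iterate $\tilde d\leftarrow\tilde d+M^+(f-J\tilde d)$ from zero, where $M^+$ is the pseudoinverse. Since $J\preceq M\preceq2J$, each step at least halves the error in $\|\cdot\|_J$. The first step needs only $M$, and each later one needs at most four products in one round. A round of inexact solves can therefore be simulated by $\lceil\log_2(1/\zeta)\rceil$ ordinary rounds. Apply Theorem 2.2 with $Q+1$ in place of $Q$. □

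For the Perron root $\rho(A)$ we obtain nearly matching bounds at a fixed relative tolerance, with an upper bound that uses products alone.

COROLLARY 6.2. *Theorem 2.2 remains true if the task is to estimate $\rho(A)$ with relative error at most $1/4$. On the same class of matrices, the power method does this with $\lceil5L\rceil$ products.*

*Proof.* Let (4.1) be regular. If $\beta=0$ then $A$ dominates the identity plus the adjacency matrix of a cycle, so $\rho(A)\ge2$.

If $\beta=1$, the graph is acyclic and its paths have at most $2k+1$ arcs. Let $h(i)$ be the length of the longest path from $i$, and put $x_i=(50n^2)^{h(i)}$. For all $i\ne j$ we have $a_{ij}x_j/x_i\le1/(25n^2)$. Hence $Ax\le1.04x$ and $\rho(A)\le1.04$. An estimate of the stated accuracy therefore determines $\beta$, and the proof of Theorem 2.2 applies.

For the upper bound, the components of the Perron vector differ by a factor of at most $\exp(L)$. So $(A^te)_1^{1/t}$ is within a factor $\exp(L/t)$ of $\rho(A)$, and $\exp(1/5)<5/4$. □

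## 7. Conclusions.

Knight and Ruiz observed that widely varying scaling factors accompany slow convergence. We have shown that, in the worst case and at high accuracy, this difficulty is shared by every matrix-free method. Among methods that use products and preconditioners, the best exponent of $\log\kappa$ is one, up to polylogarithmic factors in $n/\varepsilon$, and a box-constrained Newton iteration attains it. Longer steps, randomisation, blocks of polynomial width and free preconditioners cannot lower it.

The result is asymptotic, and the examples are far too large for experiment. A total error of $1/10$ is an average error of order $1/n$, so we say nothing about balancing to a loose average tolerance. Nor do we cover Newton systems solved to infinite precision. We leave open whether the dimension can be made polynomial in $L$, and whether the loss of $L^\eta$ can be reduced to a power of $\log L$.
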